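# Causal Inference with Neglected Effect Modifiers: Information Rates and a Spectral Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information rate of a causal inference procedure, introduced by Alaa and van der Schaar, averages a pointwise Kullback-Leibler (KL) risk over the population. We ask whether this average can decay faster than the minimax risk at any given feature point. For regression over Hölder classes it cannot. We show that under selection bias it can, by a power of the sample size. The gain arises when treatment decisions neglect features that modify the effect and the propensity score is smoother than the response surfaces. For a known feature distribution and a sufficiently smooth effect, we determine the optimal information rate up to a logarithmic factor and characterize when the gain occurs. Whenever it occurs, Gaussian process priors miss it, even if an oracle selects the prior from a super-polynomially large family. We attain the optimal rate by learning a coregionalization matrix across patient strata and correcting for confounding only along its leading eigenvectors.

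## I. Introduction

Individualized treatment effects are most useful when they depend on features that current practice overlooks. A clinician may prescribe on the basis of a patient's history, while the benefit of the drug depends on a biomarker that plays no part in the decision. We call such a feature a *neglected effect modifier*.

Alaa and van der Schaar [1] measure the quality of causal inference by a KL divergence, defined at each feature point and then averaged over subjects. They also let different functions in the model have different relevant features. Once the propensity score is given relevant features of its own, these two choices raise a question: *is learning the effect on average over subjects as hard as learning it for one given subject?*

Regression suggests that it is. Over a Hölder ball, a perturbation that is hard to detect in one neighborhood can be repeated in every neighborhood, so the pointwise and integrated rates agree [2]. This argument can fail under selection bias. Strata that differ only in a neglected modifier share one propensity score. If they are all confounded, their baselines all resemble that score, and hence each other. A learner can detect this resemblance.

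## II. Summary of the Results

Section V gives the pointwise minimax rate (Theorem 1) and the optimal information rate (Theorem 2). Their exponents differ through one explicit quantity $\Delta$. In particular, the oracle rate can be attainable on average when it is unattainable at every fixed point.

Section VI shows that Gaussian process priors are confined to the pointwise rate, even after hyperparameter selection (Theorem 3). Section VII constructs an algorithm that attains the faster rate (Theorem 4). The proofs are in the Appendices and use none of the theorems of [1].

## III. Related Work

In [1] the effect is no smoother than the rougher response surface, and the stated optimal rate does not involve the propensity score. For smoother effects the closest work is that of Kennedy, Balakrishnan, Robins and Wasserman [3]. Building on higher-order influence functions and mixture lower bounds [4], [5], they found the pointwise rate when all features are relevant to all functions, under conditions on the design density. Hou and Li [6] established that rate under a uniform design and showed that rough unknown designs can be harder. Gao and Han [7] treated propensity scores with no smoothness, and Liu and Neykov [8] study the $L_2$ and $L_\infty$ risks.

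Theorem 1 is the expected extension of [3], [6] to feature subsets, and serves as our benchmark. The contribution lies in Theorems 2–4. We know of no earlier polynomial gap between pointwise and integrated rates for treatment effects over Hölder classes.

Several tools are borrowed. Matching one-observation mixtures and controlling small clusters of design points are techniques from variance estimation [9], [10]. Learning a covariance across tasks goes back to Efron and Morris [11], and estimating it from products of independent half-samples is used in meta-learning [12]. Linear smoothers are known to be suboptimal for spatially inhomogeneous regression functions [13]. Here they fail on Hölder balls, for a different reason.

## IV. Causal Inference with Neglected Effect Modifiers

### A. The Causal Model

The features $X\in[0,1]^d$ have a *known* density $p$, bounded away from zero and infinity. The assignment is $\omega\mid X\sim\mathrm{Bernoulli}(\gamma(X))$, and the potential outcomes are
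$$Y^{(w)}=f_0(X)+wT(X)+\epsilon_w,\qquad w\in\{0,1\}.$$
The noises are independent standard normals, independent of $(X,\omega)$. We observe $n$ independent copies of $(X,\omega,Y)$, where $Y=Y^{(\omega)}$.

Let $H^\alpha_{\mathcal P}$ be the unit Hölder ball of order $\alpha>0$ of functions that depend only on the features in $\mathcal P$. The model $\mathcal M$ consists of all triples with
$$f_0\in H^\alpha_{\mathcal P},\qquad T\in H^\tau_{\mathcal R},\qquad \gamma-\tfrac12\in H^\kappa_{\mathcal Q},\qquad \tfrac14\le\gamma\le\tfrac34 .$$
The sets and orders are fixed and known. Put
$$s=\alpha+\kappa,\qquad m=|\mathcal P\cap\mathcal Q|,\qquad r=|\mathcal R|,\qquad k=|\mathcal R\setminus\mathcal Q| .$$
Thus there are $m$ confounders $u=x_{\mathcal P\cap\mathcal Q}$ and $k$ neglected modifiers $z=x_{\mathcal R\setminus\mathcal Q}$. We assume throughout:

- **Condition 1 (relevance):** $m\ge1$ and $\mathcal R\subseteq\mathcal P$.
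- **Condition 2 (smooth effect):** $\tau\ge s$.

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\mathcal M$ and $p$. We take $n$ large. Norms $|\cdot|$ are Euclidean, and $\|\cdot\|$ applied to a matrix is the operator norm.

### B. Information Rates

A procedure returns a data-dependent distribution $Q_x$ for $Y^{(1)}-Y^{(0)}$ at each $x$. Posterior predictive distributions are examples. The true distribution is $\mathcal N(T(x),2)$, and the loss is $D(x)=\mathrm{KL}(\mathcal N(T(x),2)\,\|\,Q_x)$.

**Definition 1. (Optimal Rates)** The pointwise rate and the optimal information rate are
$$I_n^*(x)=\inf_Q\sup_{\mathcal M}\mathbb E\,D(x),\qquad I_n^*=\inf_Q\sup_{\mathcal M}\mathbb E\int D(x)p(x)\,dx .$$

Both are equivalent to the corresponding minimax squared errors for $T$. The choice $Q_x=\mathcal N(\hat T(x),2)$ gives $D=(\hat T-T)^2/4$. Conversely, given $Q_x$, choose $\hat T(x)\in[-1,1]$ so that $\Pr\{\mathcal N(\hat T(x),2)>0\}$ is closest to $Q_x((0,\infty))$. Pinsker's inequality then gives $D\ge c(\hat T-T)^2$.

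## V. Optimal Information Rates

Define
$$e(t)=\min\left\{\frac1{2+r/\tau},\ \frac2{2+m/s+r/\tau-t}\right\},\qquad
\Delta=\min\left\{\frac k\tau,\ \frac{2(\kappa-\alpha)_+}{\alpha+\kappa}\right\}.$$
The first entry of $e(t)$ is the *oracle* exponent, which would apply if $f_0$ were known. Write $e_0=e(0)$ and $e_*=e(\Delta)$.

**Theorem 1. (Pointwise Rate)** For every $x\in[0,1]^d$, $I_n^*(x)\asymp n^{-2e_0}$. The upper bound holds uniformly in $x$ for an estimator that is linear in the outcomes.

**Proof.** See Appendices A and C. ∎

**Theorem 2. (Optimal Information Rate)**
$$n^{-2e_*}\lesssim I_n^*\lesssim n^{-2e_*}(\log n)^{5/2}.$$
The logarithm can be dropped if $e_*=e_0$. Moreover, $e_*>e_0$ if and only if
$$k\ge1,\qquad \kappa>\alpha,\qquad m/s>2+r/\tau. \tag{1}$$

**Proof.** The lower bound is in Appendix A. The upper bound follows from Theorem 1 if $e_*=e_0$, and from Theorem 4 otherwise. Condition (1) is read off from the definition of $e$. ∎

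**Table I.** Regimes of the information rate $n^{-2e_*}$. The last three rows apply when the first does not.

| Regime | Condition | $e_*$ |
|---|---|---|
| Oracle | $m/s\le2+r/\tau+\Delta$ | $1/(2+r/\tau)$ |
| No gain | $k=0$ or $\kappa\le\alpha$ | $2/(2+m/s+r/\tau)$ |
| Spectral | $0<2(\kappa-\alpha)/s\le k/\tau$ | $2/\big((4\alpha+m)/s+r/\tau\big)$ |
| Free modifiers | $0<k/\tau\le2(\kappa-\alpha)/s$ | $2/\big(2+m/s+(r-k)/\tau\big)$ |

In the last row, heterogeneity in the neglected modifiers costs nothing in the exponent. For a numerical example, take $\alpha=1$, $\kappa=3$, $\tau=4$, $m=16$ and $r=k=4$. No procedure guarantees better than $n^{-4/7}$ at any given point. Yet the information rate is the oracle rate $n^{-2/3}$, up to the logarithm.

The mechanism is as follows. To hide an effect in one stratum, place the same oscillation of wavelength $h$ in $\gamma$ and in $f_0$, with amplitudes $b=h^\kappa$ and $a=h^\alpha$. The resulting bias is of order $ab$. It is visible in the products $\omega_iY_{i'}$ of subjects with nearly equal confounders.

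To hide effects in all strata, the same oscillation must be reused, since $\gamma$ does not depend on $z$. Products $Y_iY_{i'}$ across strata then carry a signal of order $a^2$, which exceeds $ab$ when $\kappa>\alpha$. They reveal the pattern of the bias, leaving only its overall size and sign to be learned from the assignments. The two entries of $\Delta$ come from these two tasks.

## VI. Limits of Gaussian Process Priors

A Gaussian process prior on the two surfaces, of Type I or Type II in the terminology of [1], has a Gaussian predictive distribution whose mean is affine in the outcomes.

**Definition 2. (Linear Procedure)** A procedure is *linear* if each $Q_x$ is Gaussian with mean $w_0(x)+\sum_iw_i(x)Y_i$. The weights may depend arbitrarily on all features and assignments, and the variance is arbitrary.

This includes priors adjusted by an estimated propensity score. Empirical Bayes selects among such procedures, so we allow the best possible selection.

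**Theorem 3. (Sub-optimality of Tuned Gaussian Priors)** Assume (1). Let $\mathcal L_n$ be a family of at most $\exp(n^{e_0r/\tau}/64)$ linear procedures, and let $D_\lambda$ be the loss of member $\lambda$. Then
$$\sup_{\mathcal M}\ \mathbb E\min_{\lambda\in\mathcal L_n}\int D_\lambda(x)p(x)\,dx\ \gtrsim\ n^{-2e_0}.$$

**Proof.** See Appendix B. ∎

Hence no criterion, whether based on likelihood or on information, reaches the optimal rate by tuning finitely many kernel parameters on a grid of polynomial size. The number of bits tuned from the outcomes must grow as a power of $n$.

## VII. A Spectral Learning Algorithm

We treat the strata of $z$ as tasks and learn their coregionalization matrix at each resolution of $u$. Let $\delta=n^{-e_*}$.

**Step 1 (preprocessing).** Take the first $\mathrm{Poisson}(n/2)$ subjects, returning $\hat T=0$ in the exponentially unlikely event that this number exceeds $n$. Retain each with probability $\inf p/p(X_i)$, and split the retained subjects at random into four groups. Apart from that event, the groups can be coupled to four independent Poisson samples with uniform features.

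Discard all features except $(u,z)$. By independence of the coordinates and Condition 1,
$$\Pr(\omega=1\mid u,z)=\gamma(u),\qquad \mathbb E[Y\mid u,z,\omega]=f(u,z)+\omega T(u,z).$$
Here $\gamma$ and $f$ denote averages of the original $\gamma$ and $f_0$, and obey the same bounds.

**Step 2 (bases).** Let
$$j_0=\lceil\tau^{-1}\log_2(1/\delta)\rceil,\qquad J=\lceil s^{-1}\log_2(1/\delta)\rceil\ge j_0 .$$
Cut the $r-k$ modifiers contained in $u$ into intervals of length $2^{-j_0}$. This divides the feature space into *blocks*, which we treat separately.

Within a block, integrals refer to the uniform probability measure. Let $N\asymp n2^{-j_0(r-k)}$ be the expected size of each group in the block. Let $\mathbb A_l[\cdot]$ be $N^{-1}$ times the sum over group $l$ in the block.

The basis for the effect is $\Phi=\Phi_1\otimes\Phi_2$, of dimension $K\asymp\delta^{-k/\tau}$.

- $\Phi_1(u)$ is an orthonormal basis of the polynomials in the $r-k$ block coordinates.
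- $\Phi_2(z)$ consists of orthonormal polynomial bases on each dyadic cube of side $2^{-j_0}$.

In both cases the degree in each coordinate is at most $\lceil\tau\rceil$.

The *level-$j$ cells* are the intersections of the block with the dyadic $u$-cubes of side $2^{-j}$. Their number is
$$A_j=2^{j(m-r+k)+(j-j_0)_+(r-k)}. \tag{2}$$
Let $\mathcal V_j$ be the functions of $u$ that are polynomials of coordinate degree at most $3\lceil\tau\rceil$ on each such cell. Let $\psi_0$ be an orthonormal basis of $\mathcal V_0$. For $j\ge1$, let $\psi_j$ be an orthonormal basis of $\mathcal V_j\ominus\mathcal V_{j-1}$ with each element supported on one level-$(j-1)$ cell.

**Step 3 (confounding terms).** For $0\le j\le J$ and $l=2,3,4$, compute
$$\hat g_j=\mathbb A_1[\psi_j\omega],\qquad \hat F_j^{(l)}=\mathbb A_l[\psi_j\Phi^\top Y],\qquad \hat B_j=\hat F_j^{(2)\top}\hat g_j .$$
Put $\hat\gamma=\sum_{j\le J}\psi_j^\top\hat g_j$.

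**Step 4 (coregionalization).** Let $\hat M_j$ be the symmetric part of $\hat F_j^{(3)\top}\hat F_j^{(4)}$. Let $P_j$ project onto the eigenvectors of its $\varrho_j$ largest eigenvalues, where
$$\varrho_j=\begin{cases}K,&A_j\le N,\\ \min\{K,\lfloor4^{-js}\delta^{-2}\rfloor\},&A_j>N.\end{cases}$$

**Step 5 (effect).** Let $\hat G$ be the symmetric matrix with spectrum in $[3/16,1/4]$ that is nearest to $\mathbb A_2[\Phi_1\Phi_1^\top\omega(1-\hat\gamma)]$ in Frobenius norm. Return
$$\hat T=\Phi^\top(\hat G\otimes I)^{-1}\hat\vartheta,\qquad \hat\vartheta=\mathbb A_2[\Phi\,\omega Y]-\sum_{j=0}^JP_j\hat B_j .$$

With every $P_j=I$, this is a second-order estimator of the kind used in [3], [4]. The projections are the new ingredient.

**Theorem 4. (Achievability)** If $\kappa>\alpha$, then
$$\sup_{\mathcal M}\mathbb E\int(\hat T-T)^2p\ \lesssim\ n^{-2e_*}(\log n)^{5/2}.$$

**Proof.** See Appendix D. ∎

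## VIII. Conclusions

Selection bias can make any one prescribed stratum hard to learn while being unable to make most strata equally hard at once. The optimal information rate reflects this, and reaching it requires sharing outcome information between subjects whose effect modifiers are far apart.

Our results assume a known feature density, known sets and smoothness orders, and $\tau\ge\alpha+\kappa$. We have not settled whether the logarithm in Theorem 2 is needed. The optimal procedure is a plug-in predictive distribution, and we do not claim that it is the posterior of a fixed prior.

## Appendix A: Lower Bounds in Theorems 1 and 2

Taking $f_0=0$ and $\gamma=1/2$ reduces the problem to regression. This gives the classical lower bound $n^{-2/(2+r/\tau)}$ for both risks [2], [14]. It remains to treat
$$\delta=n^{-2/(2+m/s+r/\tau-t)},\qquad t\ge0,$$
when this exponent is smaller than the oracle exponent. In that case
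$$n\delta^{m/s}=(n\delta^{2+r/\tau-t})^{-1}\le n^{-\varepsilon}\quad\text{for some }\varepsilon>0. \tag{3}$$

**Construction.** Put $\eta=1/\lceil\delta^{-1/\tau}\rceil$ and $h=1/(16\lceil\delta^{-1/s}\rceil)$. Condition 2 gives $h\le\eta/16$. Let $a=c_0h^\alpha$ and $b=c_0h^\kappa$ for a small constant $c_0$. The constants $C$ below do not depend on $c_0$.

Cut the coordinates in $\mathcal R$ into $L=\eta^{-r}$ cubes of side $\eta$, called *strata*. On stratum $\nu$, let $\Psi_\nu\in[0,1]$ be a rescaled smooth bump. It equals one on the central cube of side $\eta/4$ and vanishes outside the central cube of side $\eta/2$. If $r=0$, there is one stratum and $\Psi_1=1$. For $\sigma\in\{-1,0,1\}^L$, put $\Psi_\sigma=\sum_\nu\sigma_\nu\Psi_\nu$.

Cut the $u$-space into *tiles* $E$ of side $h$. A tile is *active* if it contains the $u$-part of a point at which some $\Psi_\nu$ is nonzero. Let $\chi_E$ be a rescaled smooth bump that equals one on $E$ and vanishes outside the tripled tile. With independent $U_E$ uniform on $[-1/2,1/2]$, set
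$$\xi(u)=\sin\Big(2\pi\sum_{E\text{ active}}U_E\chi_E(u)\Big).$$
Replacing $U$ by $-U$ negates $\xi$. On an active tile, one $U_E$ has coefficient one, so $\xi(u)$ has the law of $\xi_0=\sin(2\pi U_E)$.

Fix an odd integer $\ell$ with $na^{2\ell+2}\to0$. For small $b$ there is an odd polynomial $\varphi$ of degree at most $\ell$, with bounded coefficients, such that
$$\mathbb E\big[(1+bW\varphi(\xi_0))(\xi_0+bW)^j\big]=0,\qquad W=\pm1,\quad j=1,3,\dots,\ell. \tag{4}$$
By symmetry it suffices to take $W=1$. The equations then read
$$\mathbb E[\varphi(\xi_0)(\xi_0+b)^j]=-b^{-1}\mathbb E(\xi_0+b)^j .$$
The right side is a polynomial in $b$, because $\mathbb E\xi_0^j=0$. At $b=0$, the coefficient matrix is the positive definite Gram matrix of $\xi_0,\xi_0^3,\dots,\xi_0^\ell$. The claim follows by continuity.

Now define
$$\gamma=\tfrac12\big(1+b\varphi(\xi)\big),\qquad f_0=a\Psi_\sigma(\xi-b),\qquad T=2ab\,\Psi_\sigma .$$
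Derivatives of order $j$ of $\xi$ and $\Psi_\sigma$ are $O(h^{-j})$ and $O(\eta^{-j})$, respectively. Since $h\le\eta$ and $h^s\lesssim\eta^\tau$, every realization lies in $\mathcal M$ when $c_0$ is small. With $W=2\omega-1$, the mean outcome is $a\Psi_\sigma(\xi+bW)$. Let $\mathbb P_\sigma$ be the law of the data, averaged over $U$.

**Clusters.** Link two subjects if both lie in the support of the same active $\chi_E$. The connected components are *clusters*. Given the features, different clusters depend on disjoint sets of variables $U_E$, so they are independent.

A cluster of size $q$ contains one of $q^{q-2}$ spanning trees, and each edge has conditional probability at most $Ch^m$. The expected number of clusters of size $q\ge2$ that meet a given stratum is therefore at most
$$Cn\eta^r\binom n{q-1}q^{q-2}(Ch^m)^{q-1}\le Cn\eta^r(Cnh^m)^{q-1}. \tag{5}$$

**Lemma A1.** Let $\sigma'$ be $\sigma$ with the sign of entry $\nu$ reversed. The squared Hellinger distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$ is at most
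$$Cn^2\eta^rh^m\,a^2(b^2+\iota a^2)+o(1),$$
where $\iota=0$ if $k=0$ or all other entries of $\sigma$ vanish, and $\iota=1$ otherwise.

**Proof.** Condition on the features. Consider a cluster of size $q$ that meets stratum $\nu$. Use fair assignments and standard normal outcomes as the reference measure, and define
$$\Lambda(y,y',v)=\mathbb E_U\prod_i\big(1+vW_i\varphi(\xi_i)\big)e^{Y_i\mu_i-\mu_i^2/2},\qquad \mu_i=y_i\Psi_\sigma(X_i)(\xi_i+vW_i).$$
Here $y_i=y$ for subjects in stratum $\nu$, and $y_i=y'$ for the others. The two likelihood ratios are $\Lambda(a,a,b)$ and $\Lambda(-a,a,b)$.

If $\iota=0$, then $\Lambda$ does not depend on $y'$, and we set $y'=0$. This is immediate when the other entries of $\sigma$ vanish. When $k=0$, it holds because $h\le\eta/16$ confines each active $\chi_E$, and hence each cluster, to one stratum.

For $|y|,|y'|\le a$ and $0\le v\le b$,
$$\Lambda\ge C^{-q}e^{-C\sum|Y_i|},\qquad \|\nabla^2\Lambda\|\le C^qe^{C\sum|Y_i|}.$$
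The difference $\Lambda(y,y',v)-\Lambda(-y,y',v)$ vanishes at $y=0$. By the symmetry $U\mapsto-U$, it also vanishes when $(y',v)=(0,0)$. Two applications of the mean value theorem bound it by $a(b+\iota a)C^qe^{C\sum|Y_i|}$.

Square this bound, divide by $\Lambda$ and integrate. The squared Hellinger distance for the cluster is at most $C^qa^2(b^2+\iota a^2)$.

For a singleton with $\Psi_\nu(X_i)\ne0$, the difference equals
$$2\,\mathbb E_U\big[(1+bW\varphi(\xi))e^{-\mu^2/2}\sinh(Y\mu)\big],\qquad \mu=a\Psi_\sigma(\xi+bW).$$
By (4), all Taylor terms in $\mu$ of order at most $\ell$ vanish. A singleton thus contributes at most $Ca^{2\ell+2}$.

Squared Hellinger distance is subadditive over independent clusters. Summing with (3) and (5) proves the lemma. ∎

If the squared Hellinger distance is at most $1/4$, the two error probabilities of any test sum to at least $1/2$. At every point in the central cube of stratum $\nu$, the squared error averaged over the two signs is then at least $a^2b^2\asymp\delta^2$. We apply this three times, with $c_0$ small.

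1. *One stratum.* Take $t=0$, translate the strata so that $x$ is the center of one, and let $\sigma$ be supported there. The bound in the lemma is $Cc_0^4+o(1)$. This proves $I_n^*(x)\gtrsim n^{-2e_0}$.

2. *All strata.* Take $t=2(\kappa-\alpha)_+/s$ and $\sigma$ uniform on $\{-1,1\}^L$. Since $a^2(a^2+b^2)\le Cc_0^4\delta^{2-t}$, the same bound holds. Integrating over the central cubes gives $I_n^*\gtrsim n^{-2e(t)}$.

3. *No neglected modifiers.* Pass to the submodel with $\mathcal R$ replaced by $\mathcal R\cap\mathcal Q$. There $\iota=0$ for every $\sigma$, so we may take $t=0$ with $r-k$ in place of $r$. Together with the oracle bound, this gives $I_n^*\gtrsim n^{-2e(k/\tau)}$.

Since $e$ is nondecreasing, the last two bounds give $I_n^*\gtrsim n^{-2e_*}$. ∎

## Appendix B: Proof of Theorem 3

Use the construction of Appendix A with $\delta=n^{-e_0}$ and $\sigma$ uniform on $\{-1,1\}^L$. By (1), inequality (3) holds, and $L\ge n^{e_0r/\tau}\to\infty$.

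Let $\mathcal Z$ denote all features and assignments. The signs $\sigma$ are independent of $(\mathcal Z,U)$. Write the vector of mean outcomes as
$$\mu=\bar\mu+\zeta,\qquad \bar\mu=\mathbb E[\mu\mid\mathcal Z,\sigma].$$

**The conditional mean is small.** For a singleton, (4) with $j=1$ gives $\bar\mu_i=0$. In a cluster of size $q$, Bayes' formula and $\mathbb E\xi_i=0$ give $|\bar\mu_i|\le C^qab$. Summing (5) over the strata,
$$\mathbb E|\bar\mu|^2\le Ca^2b^2n^2h^m\le Cc_0^4L .$$
Note that $|\bar\mu|$ does not depend on $\sigma$. Choose $c_0$ small and a constant $q_0$ large. By Markov's inequality, (3) and (5), with probability at least $3/4$ over $\mathcal Z$ we have $|\bar\mu|^2\le L/64$ and no cluster larger than $q_0$. Fix such a $\mathcal Z$.

**The remainder is sub-Gaussian.** Given $(\mathcal Z,\sigma)$, the parts of $\zeta$ in different clusters are independent and centered, with norm at most $4a\sqrt{q_0}$. Hoeffding's lemma gives
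$$\mathbb Ee^{v^\top\zeta}\le e^{\varsigma|v|^2/2},\qquad \varsigma=16q_0a^2\to0 .$$
Let $\Pi$ be an orthogonal projection of rank at most $L$ determined by $\mathcal Z$. Apply this bound with $v=2\Pi g$ and integrate over a standard Gaussian vector $g$. We obtain $\mathbb Ee^{2|\Pi\zeta|^2}\le(1-4\varsigma)^{-L/2}$, and hence
$$\mathbb Ee^{|\Pi\mu|^2}\le e^{L/32+o(L)}. \tag{6}$$

**One procedure.** Fix a point in the central cube of one stratum, and let $x_1,\dots,x_L$ be its translates in all strata. For a linear procedure with mean $\hat T$, the values $\hat T(x_\nu)$ depend on the outcome vector $Y$ only through $\Pi Y$, for a projection $\Pi$ as above.

Let $\mathcal E_\sigma$ be the event that $\operatorname{sign}\hat T(x_\nu)\ne\sigma_\nu$ for at most $L/4$ strata, with $\operatorname{sign}0=1$. Let $\mathbb P_0$ be the law under which $Y$ is standard normal. Under $\mathbb P_0$ and uniform $\sigma$, the number of errors is $\mathrm{Binomial}(L,1/2)$. Thus $\mathbb E_\sigma\mathbb P_0(\mathcal E_\sigma)\le e^{-L/8}$.

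The likelihood ratio of $\mathcal N(\Pi\mu,\Pi)$ to $\mathcal N(0,\Pi)$ has second moment $e^{|\Pi\mu|^2}$. Using Cauchy–Schwarz twice, and then (6),
$$\Pr(\mathcal E_\sigma\mid\mathcal Z)\le\mathbb E\Big[\mathbb P_0(\mathcal E_\sigma)^{1/2}e^{|\Pi\mu|^2/2}\Big]\le e^{-L/16+L/64+o(L)}\le e^{-L/32}.$$

**All procedures.** There are at most $e^{L/64}$ procedures. By a union bound, with overall probability at least $1/2$, every one of them makes at least $L/4$ sign errors at $x_1,\dots,x_L$. Each error has $|\hat T-T|\ge2ab$.

A Gaussian $Q_x$ with mean $\hat T(x)$ and any variance satisfies
$$D(x)\ge\tfrac12\log\big(1+(\hat T(x)-T(x))^2/2\big).$$
Therefore $\mathbb E\min_\lambda\sum_\nu D_\lambda(x_\nu)\ge cLa^2b^2$. Integrating over the initial point, which ranges over a set of volume $4^{-r}/L$, gives the lower bound $ca^2b^2\asymp n^{-2e_0}$. ∎

## Appendix C: Upper Bound in Theorem 1

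Use Steps 1 and 2 with $\delta=n^{-e(t)}$. Here $t=0$, and in Appendix D, $t=\Delta$. The definition of $e(t)$ gives
$$K/N\lesssim\delta^2,\qquad A_JK/N^2\lesssim\delta^{2-t}. \tag{7}$$
We also have $|\Phi|^2\le CK$. For every $u$ and every unit vector $v$, $\int(v^\top\Phi)^2dz\le C$.

Let $\psi$ be either $\psi_j$ or a cellwise orthonormal basis of $\mathcal V_j$. It splits into $O(A_j)$ groups $\psi_E$ of bounded size. These are supported on disjoint boxes $E$ of measure $\asymp1/A_j$, and satisfy $|\psi_E|^2\le CA_j$.

**Lemma C1.** Let $R$ be a response with $\mathbb E[R^2\mid u,z,\omega]\le C$. Put $\hat F=\mathbb A_2[\psi\Phi^\top R]$ and $\hat g=\mathbb A_1[\psi\omega]$, and let $\hat F_E,\hat g_E$ be the rows belonging to $E$. For every unit vector $v$,
$$\mathbb E|\hat F_Ev|^2\le C\Big(\frac1N+\frac1{A_j}\Big),$$
$$\operatorname{Var}(v^\top\hat F^\top\hat g)+\operatorname{Var}\big(\mathbb A_2[v^\top\Phi\,\omega R]\big)\le C\Big(\frac{A_j}{N^2}+\frac1N\Big).$$

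**Proof.** For a Poisson sample, $\operatorname{Var}\mathbb A_l[\phi]=\mathbb E\phi^2/N$. Hence $\hat F_Ev$ and $\hat g_E$ have total variance at most $C/N$, and so does $\mathbb A_2[v^\top\Phi\,\omega R]$. By Bessel's inequality, the means of $\hat F_Ev$ and $\hat g_E$ have squared norm at most $C/A_j$.

These two vectors are independent, so their inner product has variance at most $CN^{-1}(N^{-1}+A_j^{-1})$. Different boxes are independent, and summing over them completes the proof. ∎

Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$.

**Lemma C2.** Let $\mu(u,z)$ have bounded Hölder norm of order $\lambda\le\tau$ in $u$, uniformly in $z$. Then the vector-valued function $(I-\Pi_j)\int\Phi\mu\,dz$ has $L_2$ norm at most $C2^{-j\lambda}$. Each of its coordinates has norm at most $C2^{-j\lambda}K^{-1/2}$. Also, $(I-\Pi_j)\gamma$ and $(I-\Pi_j)(\Phi_1\Phi_1^\top\gamma)$ have norm at most $C2^{-j\kappa}$.

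**Proof.** On each cell, subtract the Taylor polynomial in $u$. Its product with $\Phi$, or with $\Phi_1\Phi_1^\top$, is annihilated by $I-\Pi_j$. The remainder is bounded by $C2^{-j\lambda}$, or by $C2^{-j\kappa}$ in the case of $\gamma$. The first claim follows from Bessel's inequality in $z$. The second holds because each coordinate of $\Phi$ has $L_1(dz)$ norm $O(K^{-1/2})$. The last holds because $\Phi_1$ is bounded. ∎

Fix $x$. Let $\Phi^\circ$ be the boundedly many entries of $\Phi$ supported on the $z$-cube containing $x$. On their support, $T=\Phi^{\circ\top}\beta+\rho$ for some $\beta$ and some $|\rho|\le C\delta$. Define
$$\hat S(R)=\mathbb A_2[\Phi^\circ(\omega-\hat\gamma)R],\qquad \hat G^\circ=\hat S(\omega\Phi^{\circ\top}).$$
Return $\Phi^\circ(x)^\top(\hat G^\circ)^{-1}\hat S(Y)$ if the least singular value of $\hat G^\circ$ is at least $1/8$, and zero otherwise. This estimator is linear in the outcomes. Since $\hat\gamma$ does not depend on the basis chosen for $\mathcal V_J$, Lemma C1 applies with a cellwise basis.

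We have $\mathbb E\hat G^\circ=\int\Phi^\circ\Phi^{\circ\top}\gamma(1-\Pi_J\gamma)$, whose eigenvalues are at least $3/16-o(1)$. By Lemma C1 and (7), the entries of $\hat G^\circ$ have variance at most $CK(A_J/N^2+1/N)\lesssim\delta^2$. The singular value condition therefore fails with probability $O(\delta^2)$.

For $R=Y-\omega\Phi^{\circ\top}\beta$, Lemma C2 gives
$$\mathbb E\hat S(R)=\int\Phi^\circ f\,(\gamma-\Pi_J\gamma)+\int\Phi^\circ\rho\,\gamma(1-\Pi_J\gamma)=O(\delta K^{-1/2}).$$
The variance of $\hat S(R)$ is $O(\delta^2/K)$ by Lemma C1 and (7). When the singular value condition holds, the error is $\Phi^\circ(x)^\top(\hat G^\circ)^{-1}\hat S(R)-\rho(x)$. Since $|\Phi^\circ|^2\le CK$, the mean squared error is $O(\delta^2)$, uniformly in $x$. ∎

## Appendix D: Proof of Theorem 4

Work in one block, with $t=\Delta$ in (7). Since $\kappa>\alpha$, the function $\mu=f+\gamma T=\mathbb E[Y\mid u,z]$ is Hölder of order $\alpha$. Put
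$$g_j=\mathbb E\hat g_j,\qquad F_j=\mathbb E\hat F_j^{(l)},\qquad B_j=F_j^\top g_j,\qquad M_j=F_j^\top F_j,$$
using the same definitions for $j>J$. Lemma C2 gives
$$|g_j|^2\le C4^{-j\kappa},\qquad \operatorname{tr}M_j\le C4^{-j\alpha}. \tag{8}$$
Parseval's identity in $u$ gives $\int\Phi\gamma\mu=\sum_{j\ge0}B_j$. Consequently,
$$\vartheta:=\int\Phi\,\gamma(1-\gamma)T=\mathbb E[\Phi\,\omega Y]-\sum_{j\ge0}B_j,\qquad \sum_{j>J}|B_j|\lesssim\delta. \tag{9}$$

**Two inequalities.** Put $V_j=A_jK/N^2$. For $0\le j\le J$,
$$4^{-js}A_j/N^2\lesssim\delta^4,\qquad 16^{-j\kappa}V_j\lesssim\delta^4. \tag{10}$$
By (2), both left sides are log-convex in $j$, so it suffices to check the endpoints. At $j=0$ they are at most $K/N^2\lesssim\delta^4$. At $j=J$, (7) bounds them by constant multiples of $\delta^{4-\Delta+k/\tau}$ and $\delta^{4\kappa/s+2-\Delta}$, respectively. Both exponents are at least $4$, by the definition of $\Delta$.

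**Lemma D1.** If $j\le J$ and $A_j>N$, then $\mathbb E\|\hat M_j-M_j\|\le C\sqrt{V_j\log n}$.

**Proof.** We use Theorem I of [15]. For independent centered $K\times K$ random matrices $Z_E$, it gives
$$\Big(\mathbb E\Big\|\sum Z_E\Big\|^2\Big)^{1/2}\le C\sqrt{v\log(2K)}+C\log(2K)\big(\mathbb E\max_E\|Z_E\|^2\big)^{1/2},$$
where $v$ is the larger of $\|\sum\mathbb EZ_EZ_E^\top\|$ and $\|\sum\mathbb EZ_E^\top Z_E\|$.

Take $Z_E=\hat F_E^{(3)\top}\hat F_E^{(4)}-F_E^\top F_E$. By independence of the two groups, Lemma C1 and $A_j>N$,
$$\mathbb EZ_EZ_E^\top\preceq\mathbb E\|\hat F_E^{(4)}\|_{\mathrm F}^2\ \mathbb E\big[\hat F_E^{(3)\top}\hat F_E^{(3)}\big]\preceq CKN^{-2}I .$$
The same bound holds for $\mathbb EZ_E^\top Z_E$, so $v\le CV_j$.

Next, $\|\hat F_E^{(l)}\|\le C\sqrt{V_j}\sum_{i\in E}|Y_i|$, where the sum runs over group $l$. The number of terms is Poisson with bounded mean, and $|Y_i|\le2+|\epsilon_i|$. The sum therefore has a bounded exponential moment. There are polynomially many boxes, so
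$$\big(\mathbb E\max_E\|Z_E\|^2\big)^{1/2}\le CV_j\log^2n .$$
Finally, $V_j\le V_J\lesssim\delta^{2-\Delta}$ and $\Delta<2$, so the second term of the matrix inequality is negligible. Symmetrization does not increase the error. ∎

**Error at one level.** Decompose
$$P_j\hat B_j-B_j=P_j(\hat B_j-B_j)-(I-P_j)B_j .$$
The projection is independent of $\hat B_j$. Lemma C1 therefore gives
$$\mathbb E|P_j(\hat B_j-B_j)|^2\le C\varrho_j(A_j/N^2+1/N)\lesssim\delta^2 .$$
Here we used (7) if $A_j\le N$, and the first inequality of (10) otherwise.

The second term vanishes if $\varrho_j=K$. Otherwise $A_j>N$, and Weyl's inequality yields
$$\|(I-P_j)M_j(I-P_j)\|\le\frac{\operatorname{tr}M_j}{\varrho_j+1}+2\|\hat M_j-M_j\| .$$
Since $B_j=F_j^\top g_j$, the quantity $|(I-P_j)B_j|^2$ is at most $|g_j|^2$ times this norm. By (8), Lemma D1 and the second inequality of (10),
$$\mathbb E|(I-P_j)B_j|^2\lesssim\frac{4^{-js}}{\varrho_j+1}+4^{-j\kappa}\sqrt{V_j\log n}\lesssim\delta^2\sqrt{\log n}.$$

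There are $O(\log n)$ levels, and $\mathbb A_2[\Phi\,\omega Y]$ has total variance $O(K/N)$. Minkowski's inequality and (9) now give
$$\mathbb E|\hat\vartheta-\vartheta|^2\lesssim\delta^2(\log n)^{5/2}. \tag{11}$$

**Recovering the effect.** The matrix $G=\int\Phi_1\Phi_1^\top\gamma(1-\gamma)$ has bounded dimension and spectrum in $[3/16,1/4]$. Because $\gamma$ does not depend on $z$,
$$\int\Phi\Phi^\top\gamma(1-\gamma)=G\otimes I .$$
The estimate of $G$ before the spectral constraint has bias
$$\int\Phi_1\Phi_1^\top\gamma\,(\gamma-\Pi_J\gamma)=O(4^{-J\kappa})=O(\delta),$$
by Lemma C2 and $2\kappa\ge s$. Each entry of $\Phi_1$ has the form $v^\top\Phi$ with $|v|=1$. Lemma C1 thus bounds the variance by
$$C(A_J/N^2+1/N)\lesssim\delta^{2-\Delta+k/\tau}+\delta^2\lesssim\delta^2 .$$
Projection onto a convex set containing $G$ cannot increase the Frobenius error. Hence $\mathbb E\|\hat G-G\|^2\lesssim\delta^2$.

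Write $T=\Phi^\top\beta+\rho$ with $|\beta|\le C$ and $|\rho|\le C\delta$. By Bessel's inequality, $|\vartheta-(G\otimes I)\beta|\le C\delta$. It follows that
$$\|\hat T-T\|_{L_2}\le C\big(|\hat\vartheta-\vartheta|+\|\hat G-G\|+\delta\big).$$
Apply (11), average over the blocks, and use the upper bound on $p$. ∎
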